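# A SHORT PROOF OF MANGASARIAN'S ACCUMULATION POINT AND BOUNDEDNESS THEOREMS FOR THE SYMMETRIC LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the main result on Mangasarian's general relaxation algorithm for the problem $Mx+q\ge 0$, $x\ge 0$, $x^T(Mx+q)=0$ with symmetric $M$. The result has two parts. Every accumulation point of the iterates is a solution. The iterates are bounded if $M$ is strictly copositive, or if $M$ is copositive plus and $Mz+q>0$ or $Mz>0$ for some $z$. The proof rests on one observation: the term usually discarded in the descent inequality is an approximate complementarity gap. When it is kept, the three conditions of the problem can be read off in the limit. The same inequality also gives an elementary proof that the iterates converge linearly whenever the associated quadratic function is bounded below along them, a result of the type obtained by Luo and Tseng.

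## 1. INTRODUCTION

Let $M$ be a real symmetric $n\times n$ matrix and let $q\in R^n$. The symmetric linear complementarity problem asks for an $x\in R^n$ with

$$Mx+q\ge 0,\qquad x\ge 0,\qquad x^T(Mx+q)=0. \tag{1}$$

Following work of Cryer [2], Eckhardt [3] and others on projected successive over-relaxation (SOR), Mangasarian [7] introduced a scheme, Algorithm 1 below, that contains the projected Jacobi, SOR and symmetric SOR methods. His main result consists of Theorems 1 and 2 below, numbered as in his report. Theorem 1 says that all accumulation points of the iterates solve (1). Theorem 2 says that the iterates are bounded when $M$ is *strictly copositive*, meaning that $y^TMy>0$ for $0\ne y\ge0$. It gives the same conclusion, under a qualification such as $Mz+q>0$ for some $z$, when $M$ is *copositive plus*, meaning that

$$y\ge 0\ \Rightarrow\ y^TMy\ge 0,\qquad\qquad y\ge 0,\ \ y^TMy=0\ \Rightarrow\ My=0. \tag{2}$$

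The earlier proofs known to us [7; 9, Chapter 9; 1, Section 5.3] first show that each step lowers

$$f(x)=\tfrac12x^TMx+q^Tx \tag{3}$$

by at least a fixed multiple of the squared step length. Recent work uses the same inequality [8, Lemma 1]. It shows only that the steps tend to zero, so a second argument must identify the limit. In [7] this takes a fixed point characterization of (1) and convergent subsequences of the iteration matrices. The closest and simplest treatment we know is that of Cottle, Pang and Stone [1, Section 5.3]. Their basic theorem concerns a fixed matrix splitting without relaxation after projection, and they take limits in the complementarity subproblem solved by the next iterate. In both [7] and [1], boundedness is proved by contradiction, by normalizing an unbounded subsequence and examining its limiting direction.

We expand $f$ as these authors do, but keep the term they discard. It measures the failure of complementarity at the current iterate, so Theorem 1 follows from the descent inequality and two sign conditions, for the general algorithm. The proof needs no fixed point characterization, no variational inequality for the projection, no limiting matrices and no limiting subproblem. For Theorem 2, one minimum over the unit sphere replaces the analysis of unbounded sequences and yields an explicit bound on the iterates. Both theorems are proved at full strength, and no result from the literature is used.

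Theorem 3 is a supplement, not needed for the other two. It shows that the retained term also gives linear convergence of the whole sequence when $f$ is bounded below along it. Section 3 checks the hypotheses for the classical methods.

Throughout, $M$ is symmetric. Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $v_+$ has components $\max\{v_j,0\}$. Subscripts on vectors denote components and superscripts count iterations.

## 2. THE GENERAL ALGORITHM

We first recall the algorithm of [7].

**Algorithm 1** Starting from $x^0\ge0$, let

$$x^{i+1}=\lambda\Big(x^i-\omega E^i\big(Mx^i+q+K^i(x^{i+1}-x^i)\big)\Big)_++(1-\lambda)x^i,\qquad i=0,1,2,\dots \tag{4}$$

Here $0<\lambda\le1$, $\omega>0$, the sequence of $n\times n$ matrices $\{K^i\}$ is bounded, and the $E^i$ are diagonal matrices whose diagonal entries are at least some fixed $\alpha>0$. It is required that, for some $\gamma>0$,

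$$y^T\Big((\lambda\omega E^i)^{-1}+K^i-\tfrac12M\Big)y\ \ge\ \gamma\|y\|^2\qquad\text{for all } i \text{ and all } y\in R^n. \tag{5}$$

**Remark 1** If $K^i$ is strictly triangular, (4) determines $x^{i+1}$ one component at a time. The results below hold for every sequence satisfying (4), whether or not $K^i$ is triangular. The additional assumption in [7] that $\{E^i\}$ is bounded above will not be needed.

**Theorem 1** *For symmetric $M$, every accumulation point of the iterates of Algorithm 1 is a solution of (1).*

To prove this, put

$$d^i=x^{i+1}-x^i,\qquad B^i=(\lambda\omega E^i)^{-1}+K^i,\qquad u^i=Mx^i+q+B^id^i. \tag{6}$$

The sequence $\{B^i\}$ is bounded, and $x^i\ge0$ by induction, since (4) is a convex combination.

**Lemma 1** *For every $i$, $u^i\ge0$ and*

$$f(x^i)-f(x^{i+1})\ \ge\ \lambda\,(x^i)^Tu^i+\gamma\|d^i\|^2. \tag{7}$$

**Proof** Omit the index $i$. Let $v$ be the vector whose positive part is taken in (4), so that $d=\lambda(v_+-x)$. Then

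$$\omega Eu=\omega E(Mx+q+Kd)+d/\lambda=(x-v)+(v_+-x)=v_+-v. \tag{8}$$

Since $\omega E$ is a positive diagonal matrix, $u\ge0$ and $v_+^Tu=0$. Hence $d^Tu=-\lambda x^Tu$, and by the symmetry of $M$,

$$f(x)-f(x+d)=-d^T(u-Bd)-\tfrac12d^TMd=\lambda x^Tu+d^T\big(B-\tfrac12M\big)d.$$

Now apply (5). □

**Proof of Theorem 1** Let a subsequence of $\{x^i\}$ tend to $\bar x$. Both terms on the right of (7) are nonnegative. So $\{f(x^i)\}$ is nonincreasing, and therefore converges to $f(\bar x)$. By (7), $d^i\to0$ and $(x^i)^Tu^i\to0$. Along the subsequence, $u^i\to M\bar x+q$ by (6), and the relations

$$u^i\ge0,\qquad x^i\ge0,\qquad (x^i)^Tu^i\to0$$

become the three conditions (1) for $\bar x$. □

The second part of the main result supplies an accumulation point.

**Theorem 2** *Suppose that the symmetric matrix $M$ is either*

*(a) strictly copositive, or*

*(b) copositive plus, with $Mz+q>0$ or $Mz>0$ for some $z\in R^n$.*

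*Then the iterates of Algorithm 1 are bounded, and they have an accumulation point that solves (1).*

**Proof** The function $\max\{y^TMy,\ q^Ty\}$ is positive on the compact set $Y=\{y\ge0:\|y\|=1\}$. In case (a) this is clear. In case (b) we may assume $Mz+q>0$, since if $Mz>0$ we can replace $z$ by a large multiple. If $y\in Y$ and $y^TMy\le0$, then (2) gives $My=0$, so $q^Ty=y^T(Mz+q)>0$.

Let $\delta>0$ be the minimum of this function on $Y$, and put $r=2+2\|q\|/\delta$. For $y\in Y$ and $t\ge r$,

$$\frac{f(ty)}{t}=\frac t2\,y^TMy+q^Ty\ \ge\ \delta .$$

Indeed, either $q^Ty\ge\delta$ and the first summand is nonnegative, or $y^TMy\ge\delta$ and the first summand is at least $\delta+\|q\|$. Since $x^i\ge0$ and $f(x^i)\le f(x^0)$ by Lemma 1, it follows that

$$\|x^i\|\le\max\{r,\ f(x^0)/\delta\}\qquad\text{for all } i. \tag{9}$$

So an accumulation point exists, and Theorem 1 applies to it. □

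This completes the proof of the main result.

**Remark 2** The variable relaxation factors of [7, Remark 2] are covered as well. Replace $\lambda$ by $\lambda^i\ge\hat\lambda>0$, chosen so that $x^{i+1}\ge0$ and (5) holds. The proofs are unchanged, because $\lambda\le1$ served only to keep the iterates nonnegative.

**Remark 3** Hypotheses (a) and (b) were used only to ensure that $y^TMy\ge0$ on $Y$, with $q^Ty>0$ in case of equality. This is in substance the condition for boundedness in [1, Section 5.3].

Inequality (7) also settles convergence of the whole sequence. For a fixed regular splitting, Luo and Tseng proved such convergence for positive semidefinite $M$ when (1) is solvable [5]. They later obtained a linear rate for any symmetric $M$ with $f$ bounded below on the feasible set [6]. We follow their plan of bounding the remaining decrease of $f$ by the decrease in one step, which is related to the Łojasiewicz inequality with exponent $\tfrac12$ [4]. In place of their error bound for the solution set of (1), we need only linear equations.

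**Theorem 3** *Let $M$ be symmetric, and suppose that $\{f(x^i)\}$ is bounded below for the iterates of Algorithm 1. Then $\{x^i\}$ converges to a solution $\bar x$ of (1), and*

$$\limsup_{i\to\infty}\|x^i-\bar x\|^{1/i}<1.$$

*In particular this holds under the hypotheses of Theorem 2.*

**Proof** Put $f_*=\lim f(x^i)$ and $\Delta_i=f(x^i)-f(x^{i+1})$. Then $\Delta_i\to0$, and $d^i\to0$ by (7).

Let $J(i)=\{j:u^i_j=0\}$. For $j\in J(i)$, (6) gives $(Mx^i+q)_j=-(B^id^i)_j$. For $j\notin J(i)$, (8) gives $(v_+)_j=0$, so $x^i_j=-d^i_j/\lambda$. Thus, with $J=J(i)$, the point $x^i$ satisfies the linear system

$$(Mz+q)_j=0\quad(j\in J),\qquad\qquad z_j=0\quad(j\notin J) \tag{10}$$

up to a residual $O(\|d^i\|)$.

Fix a set $J$ that equals $J(i)$ for infinitely many $i$, and consider only those $i$. Write (10) as $Az=b$. Since $Ax^i\to b$ and the range of $A$ is closed, $b$ lies in that range. Let $G$ be a linear right inverse of $A$ on its range. Then $z^i=x^i-G(Ax^i-b)$ solves (10), and $\|x^i-z^i\|=O(\|d^i\|)$. We do not need $z^i$ to be nonnegative.

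The function $f$ takes a single value $c_J$ on the solutions of (10), because any two of them satisfy

$$f(z)-f(z')=\tfrac12(z-z')^T\big((Mz+q)+(Mz'+q)\big)=0.$$

Also $(z^i)^Tu^i=0$, since $u^i$ vanishes on $J$ and $z^i$ vanishes off $J$. Expanding $f$ about $x^i$ and using (7), we obtain

$$\begin{aligned}f(x^i)-c_J&=(x^i-z^i)^T(u^i-B^id^i)-\tfrac12(x^i-z^i)^TM(x^i-z^i)\\&=(x^i)^Tu^i+O(\|d^i\|^2)=O(\Delta_i).\end{aligned}$$

Letting $i\to\infty$ shows that $c_J=f_*$.

There are finitely many index sets, so for all large $i$ the set $J(i)$ is one that occurs infinitely often. Hence there is a $C>1$ with $f(x^i)-f_*\le C\Delta_i$ for all large $i$. With $\theta=(1-1/C)^{1/2}<1$, this reads

$$f(x^{i+1})-f_*\le\theta^2\big(f(x^i)-f_*\big).$$

Since $\gamma\|d^i\|^2\le\Delta_i\le f(x^i)-f_*$, we get $\|d^i\|=O(\theta^i)$. Summing the steps shows that $\{x^i\}$ has a limit $\bar x$ with $\|x^i-\bar x\|=O(\theta^i)$, and $\bar x$ solves (1) by Theorem 1. Finally, under the hypotheses of Theorem 2, $\{f(x^i)\}$ is bounded by (9). □

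**Remark 4** A positive definite matrix is strictly copositive. So Theorem 3 contains the convergence statement of [7, Theorem 3], and it gives a linear rate without a nondegeneracy assumption. It does not express the rate as a spectral radius, as [7, Theorem 4] does.

## 3. SPECIFIC ALGORITHMS

To apply the theorems to the methods of [7, Section 3], only (5) has to be checked. Write $M=L+D+L^T$ with $D$ diagonal and $L$ strictly lower triangular. Take $E^i=E$, a fixed positive diagonal matrix.

**Algorithm 2** (Projected Jacobi over-relaxation) Take $K^i=0$. Condition (5) holds exactly when $2(\lambda\omega E)^{-1}-M$ is positive definite.

**Algorithm 3** (Projected SOR and symmetric SOR) At each step take $K^i=L$ or $K^i=L^T$. Alternating between the two gives the symmetric method. For either choice $y^TK^iy=\tfrac12y^T(M-D)y$, so the left side of (5) equals $y^T\big((\lambda\omega E)^{-1}-\tfrac12D\big)y$. Condition (5) therefore holds exactly when

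$$\lambda\omega E_{jj}D_{jj}<2,\qquad j=1,\dots,n.$$

If $D$ has positive diagonal entries and $E=D^{-1}$, this is the familiar condition $\lambda\omega<2$.
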